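# ALMOST FIRST ORDER CONVERGENCE, AT ALMOST EVERY INITIAL STATE, FOR THE TIME DISCRETIZATION OF SEMICONCAVE STOCHASTIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euler discretization, with step $h$, of a finite horizon stochastic control problem with a compact control set and a controlled, possibly degenerate, diffusion. Suppose that the dynamics have bounded Lipschitz derivatives in the state, that the costs are semiconcave with quadratic growth, and that the data are Lipschitz in time. We prove that, for every initial time and almost every initial state, the error in the value function is $O\big(h\,e^{c\sqrt{\log(1/h)}}\big)$. The same bound holds for the loss incurred by using a discrete optimal control in the continuous problem. Examples with smooth bounded data show that the rate for the value function is optimal up to the constant $c$, and that a null set of initial states has to be excluded. Without the second order assumptions in the state, we obtain the locally uniform rate $h^{1/2-o(1)}$.

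## 1. Introduction

Many numerical methods for a stochastic optimal control problem start by replacing the state equation with its Euler scheme. The resulting discrete time problem is solved by the Dynamic Programming Principle (DPP). One then wants to know how far its value $V^h$ is from the original value $V$, and how well its optimal controls perform in continuous time. Without control and with smooth data, the error has order one [17]. With control, $V$ need not be differentiable even for smooth data, and the usual Taylor expansion is not available.

Bonnans, Gianatti and Silva ([4], Thm. 5.2) proved that $V^h\to V$ locally uniformly and that discrete optimal controls form a minimizing sequence. They allow unbounded coefficients and a controlled degenerate diffusion. Under two further assumptions they showed that the value functions are semiconcave. They did not obtain a rate.

For bounded Lipschitz data, Krylov [12] obtained the order $1/6$ for piecewise constant controls. Jakobsen, Picarelli and Reisinger [10] raised it to $1/4$, which is also the order known for Euler type schemes [6, 10]. To our knowledge this is still the best two-sided estimate for general degenerate problems, and it is the one used in the recent works [3, 11]. Better orders are known for one side of the error [15], for a class of convex problems [16], and when the approximate value function is assumed smooth ([10], Prop. 2.4). In deterministic problems, semiconcavity has long been used to go beyond the order $1/2$ [5]. The results closest in spirit to ours are the first order $L^1$ estimates of Lin and Tadmor [14] and of Basti and Camilli [2], which concern first order Hamilton–Jacobi equations.

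Here we work under the assumptions (H1)–(H4) of [4], with no convexity or ellipticity. Set $\lambda=e^{\sqrt{\log(1/h)}}$, which grows more slowly than every power of $1/h$. For data that are Lipschitz in time, Theorem 5.1 gives

$$|V^h(t,x)-V(t,x)|\le \lambda^c\big[h+\beta(t,x,\lambda^c\sqrt h)\big],$$

where $\beta(t,x,r)$ is the uniform distance from $V(t,\cdot)$ to the affine functions on the ball $B(x,r)$. The same bound holds for the suboptimality of discrete optimal controls. By semiconcavity, the error is therefore $O(\lambda^c h)$ almost everywhere and in $L^1_{\rm loc}$. Theorem 5.3 exhibits smooth data for which the error is at least a constant times $\lambda^{1/2}h$ on an open set. Thus $\lambda^c$ cannot be replaced by any power of $\log(1/h)$.

The proof has two ingredients. First, any controlled diffusion can be followed by an Euler chain at distance about $\sqrt h$, using only actions that the diffusion uses at nearby times. To select these actions we adapt the self-balancing walk of Alweiss, Liu and Sawhney [1]. Second, the suboptimality of a trajectory, exact or discrete, is comparable to an average of the Bellman residual over a tube of width about $\sqrt h$ around it. The residual is nonnegative, so nearby trajectories using the same actions have comparable suboptimality. The use of smooth subsolutions and their residuals goes back to convex duality [8], and we construct them by Krylov's shaking of the coefficients [12].

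Section 2 contains the problems, the assumptions and some basic estimates. Sections 3 and 4 develop the two ingredients. In Section 5 we prove the error bounds and their sharpness. Routine proofs are collected in the Appendix.

## 2. Preliminaries

### 2.1. Continuous time problem

Let $W$ be an $m$-dimensional Brownian motion, $T>0$, and $U\subset\mathbb R^d$ a nonempty compact set. Let $\mathcal U^t$ be the set of $U$-valued processes that are progressively measurable for the augmented filtration of $(W_s-W_t)_{s\ge t}$. For $u\in\mathcal U^t$ and $x\in\mathbb R^n$, the state solves

$$dX_s=f(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dW_s \tag{2.1}$$

with $X_t=x$. The cost and the value function are

$$J^{t,x}(u)=\mathbb E\Big[\int_t^T\ell(s,X_s,u_s)\,ds+g(X_T)\Big],\qquad V(t,x)=\inf_{u\in\mathcal U^t}J^{t,x}(u).$$

### 2.2. Discrete time problem

Let $h=T/N$, $t_k=kh$ and $\Delta W_{k+1}=W_{t_{k+1}}-W_{t_k}$. A discrete control starting at $t_k$ is a $U$-valued sequence $(u_j)_{k\le j<N}$, with $u_j$ a measurable function of $\Delta W_{k+1},\dots,\Delta W_j$. We identify it with its piecewise constant extension. Its state and cost are

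$$y_{j+1}=y_j+hf(t_j,y_j,u_j)+\sigma(t_j,y_j,u_j)\Delta W_{j+1},\qquad y_k=x,$$

$$J_k^h(x,u)=\mathbb E\Big[h\sum_{j=k}^{N-1}\ell(t_j,y_j,u_j)+g(y_N)\Big].$$

We set $V^h(t_k,x)=\inf_uJ^h_k(x,u)$ and interpolate linearly in time.

The proofs also use larger filtrations. Write $\underline t=t_k$ for $t\in[t_k,t_{k+1})$. Consider any filtered probability space with a Brownian motion $W$, a progressively measurable $U$-valued process $u$, and a continuous adapted process $Y$. We call $(Y,u)$ an *exact pair* if $Y$ solves (2.1) on $[0,T]$. We call it an *Euler pair* if $u_t=u_{\underline t}$ and

$$dY_t=f(\underline t,Y_{\underline t},u_t)\,dt+\sigma(\underline t,Y_{\underline t},u_t)\,dW_t .$$

The cost $\mathcal J(Y,u)$ of an exact pair is $\mathbb E[\int_0^T\ell(t,Y_t,u_t)dt+g(Y_T)]$. For an Euler pair, the integrand is replaced by $\ell(\underline t,Y_{\underline t},u_t)$.

### 2.3. Assumptions

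The data are Borel functions, $L$ and $K$ are constants, and $\overline\omega$ is an increasing modulus of continuity.

**(H1)** For $\varphi=f,\sigma$ and almost every $t$, the map $\varphi(t,\cdot,\cdot)$ is $C^1$, with $|\varphi|\le L(1+|y|+|u|)$ and $|\varphi_y|+|\varphi_u|\le L$ on $\mathbb R^n\times U$. Moreover, $|\varphi(s,y,u)-\varphi(t,y,u)|\le\overline\omega(|s-t|)$ for all arguments.

**(H2)** For $\varphi=\ell,g$ the same conditions hold, with the two growth bounds replaced by $|\varphi|\le L(1+|y|+|u|)^2$ and $|\varphi_y|+|\varphi_u|\le L(1+|y|+|u|)$.

**(H3)** The functions $\ell(t,\cdot,u)-K|\cdot|^2$ and $g-K|\cdot|^2$ are concave.

**(H4)** The maps $f(t,\cdot,u)$ and $\sigma(t,\cdot,u)$ have $L$-Lipschitz derivatives.

These are the assumptions of [4], with (H4) slightly weakened. We use the classical continuous time DPP ([13], Chap. 3) and the following results.

**Proposition 2.1** ([4], Thm. 3.4, Lem. 5.1 and Thm. 4.1). *Under (H1)–(H2),*

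$$V^h(t_k,x)=\min_{u\in U}\big\{h\ell(t_k,x,u)+\mathbb E\,V^h\big(t_{k+1},x+hf(t_k,x,u)+\sigma(t_k,x,u)\Delta W_{k+1}\big)\big\}. \tag{2.2}$$

*There is a constant $C$ such that, for discrete controls in (2.3) and controls in $\mathcal U^0$ in (2.4),*

$$|J^h_k(x,u)-J^{t_k,x}(u)|\le C(1+|x|^2)\sqrt h+C(1+|x|)\overline\omega(h), \tag{2.3}$$

$$|J^{s,x}(u)-J^{t,x}(u)|+|V(s,x)-V(t,x)|\le C(1+|x|^2)|s-t|^{1/2}. \tag{2.4}$$

Successive conditioning in (2.2) shows that $\mathcal J(Y,u)\ge V^h(0,x)$ for every Euler pair with $Y_0=x$.

### 2.4. Estimates on the states

Throughout, $h\le h_0$, where $h_0$ depends only on the data and is reduced finitely many times. Put

$$p=\sqrt{\log(1/h)},\qquad \lambda=e^p,\qquad \eta=h+\overline\omega(h),$$

so that $h=\lambda^{-p}$. Constants $C,c$ do not depend on $h$, the control or the initial condition. The symbol $\Lambda$ stands for a power $\lambda^c$, whose exponent may change at each occurrence. Thus $\Lambda$ absorbs constants, and $\Lambda h^a\to0$ for every $a>0$. A *scale* is a number $\lambda^c\sqrt h$ with $c\ge0$ fixed.

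For a random variable $\xi$ and a number $a$, we write

$$\xi\lesssim a\quad\text{if}\quad\|\xi\|_{L^q}\le e^{cq}\lambda^c a\ \text{ for all }q\ge2 .$$

For a process, this refers to $\sup_t|\xi_t|$. An event is *negligible* if its probability is at most $Ch^{n+3}$. We use the following rules without comment.

- The relation $\lesssim$ is preserved by sums and products.
- It is preserved by maxima over at most $N+3$ variables, since $\|\max_k|\xi_k|\|_q\le (N+3)^{1/p}\max_k\|\xi_k\|_{q+p}$ and $(N+3)^{1/p}\le C\lambda$.
- If $\xi\lesssim a$, then $|\xi|\le\Lambda a$ outside a negligible event, by Markov's inequality with $q=p$.
- If $\xi\lesssim1$ or $|\xi|\le\Lambda h^{-n}$, a negligible event contributes at most $h$ to $\mathbb E|\xi|$.

**Lemma 2.2.** *Let $d\xi_t=b_t\,dt+a_t\,dW_t$ on $[0,T']$, with $T'\le T+2h$.*

*(a) If $|b_t|+|a_t|\le C(|\xi_t|+|\xi_{\underline t}|)+\rho_t$, then for all $q\ge2$,*
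$$\big\|\sup_t|\xi_t|\big\|_q\le e^{cq}\big(\|\xi_0\|_q+\sup_t\|\rho_t\|_q\big).$$

*(b) If $a,b\lesssim1$, then $\sup_{|t-s|\le2h}|\xi_t-\xi_s|\lesssim\sqrt h$.*

*(c) If $H$ is an adapted process of linear maps with $H\lesssim1$, then $\int_0^\cdot H_{\underline s}(W_s-W_{\underline s})\,ds\lesssim h$.*

**Lemma 2.3.** *Assume (H1)–(H2). The data can be modified so that they vanish for $|y|\ge\Lambda$, while all costs $J^{t,x}(u)$ and $J_k^h(x,u)$ with $|x|\le2\lambda$ change by at most $h$. Each of (H1)–(H4) that holds is preserved, with the same $\overline\omega$ and with constants independent of $h$.*

Both lemmas are proved in the Appendix. In Sections 3 and 4 we use these *truncated data*, and still call their constants $L$ and $K$. They are bounded by $\Lambda$ and $\Lambda$-Lipschitz in $y$. The estimates of these two sections depend on the horizon only through an upper bound for it.

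## 3. Tracking a trajectory with the Euler scheme

In this section only (H1)–(H2) are assumed. Set $I_k=[t_{k+1},t_{k+2})$ for $0\le k<N$. The next lemma is a version of the walk in [1], in which a point of $I_k$ is chosen instead of a sign.

**Lemma 3.1.** *Let $b:[t_1,t_{N+1})\to\mathbb R^\nu$ be Borel, with $|b|\le1$ and $\int_{I_k}b=0$ for all $k$. Set $w_0=0$. Given $s_0,\dots,s_{k-1}$, draw $s_k\in I_k$ with density*

$$h^{-1}\big(1-\lambda^{-1}w_k\cdot b(s)\big)$$

*if $\max_{j\le k}|w_j|\le\lambda$, and uniformly otherwise. Set $w_{k+1}=w_k+b(s_k)$. Then*

$$\mathbb P\big(\max_k|w_k|>\lambda\big)\le2\nu Ne^{-\lambda/(8\nu)}.$$

*Proof.* Let $k^*$ be the first index with $|w_k|>\lambda$. Define the deterministic matrices $C_k=h^{-1}\int_{I_k}bb^\top\preceq I$ and $P_k=I-C_k/\lambda$. Put $\zeta_k=w_{k+1}-P_kw_k$ for $k<k^*$, and $\zeta_k=0$ otherwise. These are martingale differences, with $|\zeta_k|\le2$ and conditional covariance at most $2C_k$.

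Fix $l\le N$ and a coordinate vector $e$. Set $e_l=e$ and $e_k=P_ke_{k+1}$ for $k<l$. On $\{k^*\ge l\}$ we have $e\cdot w_l=S:=\sum_{k<l}e_{k+1}\cdot\zeta_k$. Since

$$e_{k+1}^\top C_ke_{k+1}\le\lambda\big(|e_{k+1}|^2-|e_k|^2\big),$$

the conditional variances of the terms of $S$ add up to at most $2\lambda$. Freedman's inequality [9] gives $\mathbb P(|S|\ge z)\le2\exp(-z^2/(2az+2v))$ for a martingale with increments bounded by $a$ and total conditional variance at most $v$. Take $a=2$, $v=2\lambda$ and $z=\lambda/\sqrt\nu$, and sum over $e$ and $l$. $\square$

We extend the data to $t>T$ by their values at $T$, and controls by a constant.

**Proposition 3.2.** *Let $|x|\le\lambda$, $u\in\mathcal U^0$, and let $X$ be the state with $X_0=x$. On an extension of the probability space there is an Euler pair $(Y,\bar u)$, with its own filtration and Brownian motion, such that $Y_0=x$ and:*

*(a) $\bar u=u_{s_k}$ on $[t_k,t_{k+1})$, where, given $W$, the time $s_k\in I_k$ has a density bounded by $2/h$;*

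*(b) $Y-X\lesssim\sqrt h+\overline\omega(h)$;*

*(c) $\mathcal J(Y,\bar u)\le J^{0,x}(u)+\Lambda\sqrt h+C(1+|x|)\overline\omega(h)$.*

*Proof. Step 1: the actions.* Write $\varphi_s=\varphi(s,X_s,u_s)$ and $a_s=\sigma_s\sigma_s^\top$. Given $W$, apply Lemma 3.1 to $(f_s,\ell_s,a_s)$, centered on each $I_k$ and divided by a suitable $\Lambda$. We generate the $s_k$ from uniform variables independent of $W$, so that $s_k$ depends on $W$ only up to time $t_{k+2}$. This gives (a). Outside an event $\Omega_0$ of probability at most $CNe^{-\lambda/C}$,

$$\max_{k\le N}\Big|h\sum_{j<k}\varphi_{s_j}-\int_0^{t_k}\varphi_s\,ds\Big|\le\Lambda h,\qquad\varphi=f,\ell,a. \tag{3.1}$$

We used that shifting the limits of integration by $h$ changes the integral by at most $\Lambda h$. Note that $\mathbf 1_{\Omega_0}\lesssim h$. For $q\le p^2$ this follows from the probability bound, and for $q>p^2$ from $e^qh\ge1$.

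*Step 2: the noise.* Let $\mathcal G_k$ be generated by $W|_{[0,t_{k+2}]}$ and the $s_j$ with $j\le\min(k,N-1)$. Set

$$M_k=\int_{t_{k+2}}^{t_{k+3}}\sigma_s\,dW_s,\qquad A_k=\int_{t_{k+2}}^{t_{k+3}}a_s\,ds .$$

By (3.1) we can choose $\rho=\Lambda h$ such that $|A_k|\le\rho/4$ always, and $|\sum_{j<k}(ha_{s_j}-A_j)|\le\rho/2$ outside $\Omega_0$. Define

$$R_0=\rho I,\qquad \iota_k=\mathbf 1_{\{R_k\succeq\rho I/2\}},\qquad R_{k+1}=R_k+\iota_k(ha_{s_k}-A_k).$$

Each $R_k$ is $\mathcal G_k$-measurable and positive definite, and $R_k\lesssim h$. Outside $\Omega_0$, all the $\iota_k$ equal $1$.

Let $Z_0,\dots,Z_{N-1}\in\mathbb R^m$ and $Z_N\in\mathbb R^n$ be standard Gaussian vectors, independent of each other and of everything above. We construct backwards vectors $\xi_k$ whose law given $\mathcal G_k$ is $\mathcal N(0,R_k)$, starting from $\xi_N=R_N^{1/2}Z_N$. Given $\xi_{k+1}$, set

$$\xi_k'=\xi_{k+1}+\iota_kM_k,\qquad B_k=\iota_k\sqrt h\,\sigma_{s_k},\qquad R_k'=R_k+B_kB_k^\top .$$

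Conditioning first on $\mathcal G_{k+1}$, we obtain for $z\in\mathbb R^n$

$$\mathbb E[e^{iz\cdot\xi_k'}|\mathcal G_k]=e^{-z^\top R_k'z/2}\,\mathbb E\big[e^{\iota_k(iz\cdot M_k+z^\top A_kz/2)}\big|\mathcal G_k\big]=e^{-z^\top R_k'z/2},$$

because the exponential martingale involved is bounded. Now define

$$\zeta_k=B_k^\top(R_k')^{-1}\xi_k'+\big(I-B_k^\top(R_k')^{-1}B_k\big)^{1/2}Z_k,\qquad \xi_k=\xi_k'-B_k\zeta_k .$$

Given $\mathcal G_k$, these two vectors are centered and jointly Gaussian. Their covariances are $I$ and $R_k$, and their cross covariance is zero. This completes the induction.

The $\sigma$-fields $\mathcal H_k=\mathcal G_k\vee\sigma(\xi_k,Z_0,\dots,Z_{k-1})$ increase with $k$. The vector $\zeta_k$ is $\mathcal H_{k+1}$-measurable and independent of $\mathcal H_k$. Using independent Brownian bridges, build a Brownian motion $\overline W$ with $\overline W_{t_{k+1}}-\overline W_{t_k}=\sqrt h\,\zeta_k$. It is a Brownian motion for the filtration equal to $\mathcal H_k\vee\sigma(\overline W_s,\,s\le t)$ for $t\in[t_k,t_{k+1})$. The control $\bar u$ is adapted to this filtration. Let $Y$ be its Euler state.

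*Step 3: comparison.* Let $\hat Y_0=x$ and $d\hat Y_t=f_{s_k}dt+\sigma_{s_k}d\overline W_t$ on $[t_k,t_{k+1})$. By construction,

$$\sum_{j<k}(B_j\zeta_j-\iota_jM_j)=\xi_k-\xi_0\lesssim\sqrt h .$$

Together with (3.1), Lemma 2.2(b) and $\mathbf 1_{\Omega_0}\lesssim h$, this gives $\hat Y-X\lesssim\sqrt h$. On $[t_k,t_{k+1})$, the drift and diffusion coefficients of $Y-\hat Y$ are bounded by

$$L|Y_{t_k}-\hat Y_{t_k}|+L|\hat Y_{t_k}-X_{s_k}|+2\overline\omega(h).$$

Lemma 2.2(a) now yields (b). With $q=2$, it also yields $\|Y_{t_k}-X_s\|_2\le\Lambda\sqrt h+C\overline\omega(h)$ for $t_k\le s\le t_{k+2}$. Both states have $L^2$ norm at most $C(1+|x|)$. Hence (c) follows from (H2) and from (3.1) with $\varphi=\ell$. $\square$

## 4. Regularity of the value function and the optimality gap

In this section we assume (H1)–(H4) and $\overline\omega(h)\le\sqrt h$. Write $\mathcal L^uv=f\cdot Dv+\frac12\sigma\sigma^\top:D^2v$.

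**Lemma 4.1.** *The functions $x\mapsto J^{t,x}(u)$ and $V(t,\cdot)$ are Lipschitz and semiconcave with constant $\Lambda$. There is a smooth function $v$ on $[0,T]\times\mathbb R^n$, vanishing for $|y|\ge\Lambda$, such that*

$$|v-V|\le h,\qquad |v|+|Dv|\le\Lambda,\qquad D^2v\preceq\Lambda I,\qquad\int|D^2v(t,y)|\,dy\le\Lambda,$$

$$\mu(t,y,u):=\partial_tv+\mathcal L^uv+\ell\ge0\quad\text{on }[0,T]\times\mathbb R^n\times U .$$

The proof is in the Appendix.

### 4.1. Affine approximation of the value function

Define

$$\beta(t,x,r)=\min_{A\text{ affine}}\ \max_{|y-x|\le r}|V(t,y)-A(y)|. \tag{4.1}$$

A minimizer has slope at most $\Lambda$, since $V$ is $\Lambda$-Lipschitz and $\beta\le\Lambda r$. We denote by $\mathcal R(t,x)$ any quantity of the form $\Lambda[\eta+\beta(t,x,r)]$ with $r$ a scale.

Call a random vector $\xi$ a *small step* if $\xi\lesssim\sqrt h$ and $|\mathbb E\xi|\le\Lambda h$. An increment of a state over a time at most $2h$ is a small step. If $\xi$ is a small step, and $\phi$ is Lipschitz and semiconcave with constant $\Lambda$, then

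$$\mathbb E\phi(x+\xi)\le\phi(x)+\Lambda h, \tag{4.2}$$

$$|\mathbb EV(t,x+\xi)-V(t,x)|\le\mathcal R(t,x). \tag{4.3}$$

For (4.2), use a paraboloid touching $\phi$ from above at $x$. For (4.3), use a minimizer in (4.1), with a scale $r$ such that $\{|\xi|>r\}$ is negligible.

**Lemma 4.2.** *If $|s-t|\le h$ and $r$ is a scale, then $|V(s,x)-V(t,x)|+\beta(s,x,r)\le\mathcal R(t,x)$.*

*Proof.* For $t'<t''\le t'+h$, the DPP gives

$$\big|V(t',y)-\inf_u\mathbb EV(t'',y+\xi_u)\big|\le\Lambda h, \tag{4.4}$$

where $\xi_u$ is the increment of the state. Enlarge $r$ so that the events $\{|\xi_u|>r\}$ are negligible. Let $A$ attain $\beta:=\beta(t,x,3r)$. It suffices to prove that $|V(s,\cdot)-A|\le C\beta+\Lambda h$ on $B(x,r)$. For $s<t$, this follows directly from (4.4).

Let $s>t$. By (4.2) and (4.4), $V(s,\cdot)\ge V(t,\cdot)-\Lambda h$. Hence, for suitable powers $\Lambda'$ and $\Lambda''$ of $\lambda$, the function

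$$F(y)=V(s,y)-A(y)-\Lambda'|y-x|^2+\beta+\Lambda''h$$

is concave, and nonnegative on $B(x,3r)$. By (4.4), some control satisfies $\mathbb EF(x+\xi_u)\le2\beta+\Lambda h$. So $F(y_0)\le4\beta+\Lambda h$ at some $y_0\in B(x,r)$. For $y\in B(x,r)$, concavity gives $F(y)\le2F(y_0)-F(2y_0-y)\le2F(y_0)$. $\square$

### 4.2. The averaged residual

Let $\gamma=\mathcal N(y,R)$, and let $\phi$ be such that $\psi=K|\cdot|^2-\phi$ is convex. Set

$$\mathcal D(\phi;\gamma)=\phi(y)-\int\phi\,d\gamma+K\operatorname{tr}R=\min_{A\text{ affine},\,A\le\psi}\int(\psi-A)\,d\gamma . \tag{4.5}$$

This quantity is nonnegative, and it increases with $R$ by Jensen's inequality. For a path of actions $u$ and a path of Gaussian measures $\gamma_t=\mathcal N(y_t,R_t)$, define

$$E(u,\gamma)=\int_0^T\Big[\int\mu(t,\cdot,u_t)\,d\gamma_t+\mathcal D(\ell(t,\cdot,u_t);\gamma_t)\Big]dt+\mathcal D(g;\gamma_T).$$

For measurable processes $Y$ and $u$, not necessarily adapted, put

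$$\mathcal E_r(Y,u)=\mathbb E\,E\big(u,\mathcal N(Y_\cdot,r^2I)\big).$$

**Lemma 4.3.** *(a) If $h^2I\preceq R_t\preceq I$ for all $t$, then $0\le E(u,\gamma)\le\Lambda h^{-n}$.*

*(b) Let $\gamma'_t=\mathcal N(y'_t,R'_t)$. Suppose that $r^2I\preceq R_t\preceq s^2I$, $2s^2I\preceq R_t'\preceq r'^2I$ and $|y_t-y_t'|\le s$ for all $t$. Then $E(u,\gamma)\le2(r'/r)^nE(u,\gamma')$, and the same holds for each term of $E$.*

*(c) If $Y-Y'\lesssim\sqrt h$, then for every scale $r$ there is a scale $r'$ such that $\mathcal E_r(Y,u)\le\Lambda\mathcal E_{r'}(Y',u)+h$ for all $u$.*

*Proof.* (a) The density of $\gamma_t$ is at most $h^{-n}$, and the terms $\mathcal D$ are at most $\Lambda$. By Lemma 4.1, $\int\mu(t,y,u)dy\le\frac{d}{dt}\int v(t,y)dy+\Lambda$. The right-hand side does not depend on $u$, and its time integral is at most $\Lambda$.

(b) Since $|z-y'_t|^2\le2|z-y_t|^2+2s^2$, we have $\gamma_t\le e^{1/2}(r'/r)^n\gamma'_t$. Now use $\mu\ge0$ and the last expression in (4.5).

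(c) Apply (b) outside a negligible event, and (a) on that event. $\square$

The next result compares the optimality gap with $\mathcal E_r$ from both sides.

**Proposition 4.4.** *Let $(Y,u)$ be an exact pair or an Euler pair such that $Y_0-x$ is a small step. For every scale $r$,*

$$0\le\mathcal E_r(Y,u)\le\Lambda\big[\mathcal J(Y,u)-V(0,x)+\mathcal R(0,x)\big]. \tag{4.6}$$

*Moreover, there is a scale $r_0$ such that*

$$\mathcal J(Y,u)-V(0,x)\le\Lambda\,\mathcal E_{r_0}(Y,u)+\mathcal R(0,x). \tag{4.7}$$

*Proof.* We average $v$ against a Gaussian measure transported by the linearized flow. Its covariance is corrected to cancel the leading Euler error and to give a sign to the remaining terms.

*Step 1: the center.* For an Euler pair, set $\bar\sigma_t=\sigma(\underline t,Y_{\underline t},u_t)$ and

$$\delta_t^\varphi=\varphi_y(\underline t,Y_{\underline t},u_t)\,\bar\sigma_t(W_t-W_{\underline t}),\qquad\varphi=f,\sigma .$$

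For an exact pair, set $\bar\sigma_t=\sigma(t,Y_t,u_t)$ and $\delta^f=\delta^\sigma=0$. By (H4), in both cases the coefficients of $Y$ are $\varphi(t,Y_t,u_t)-\delta^\varphi_t$ up to terms $\lesssim\eta$. By Lemma 2.2(c), $\int_0^\cdot\delta^f_sds\lesssim h$.

For $|\kappa|\le\sqrt h$, let $Y^\kappa_0=Y_0$ and

$$dY^\kappa_t=f(t,Y^\kappa_t,u_t)\,dt+\big[(1+\kappa)\sigma^\kappa_t-\delta^\sigma_t\big]dW_t,\qquad\sigma^\kappa_t=\sigma(t,Y^\kappa_t,u_t).$$

Lemma 2.2(a), applied to $Y^\kappa-Y-\int_0^\cdot\delta^f_sds$, gives

$$Y^\kappa-Y\lesssim\eta+|\kappa|. \tag{4.8}$$

*Step 2: the covariance.* Let $G_0=I$ and $dG=f_yG\,dt+\sum_j\sigma^j_yG\,dW^j$. Here $\sigma^j$ is the $j$th column of $\sigma$, and the derivatives are taken at $(t,Y_t^\kappa,u_t)$. Both $G$ and $G^{-1}$ solve linear equations with bounded coefficients. Hence $G,G^{-1}\lesssim1$ and $G_t^{-1}-G_{\underline t}^{-1}\lesssim\sqrt h$. With the notation $A\odot B=AB^\top+BA^\top$, we claim that

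$$H_t:=\int_0^tG_s^{-1}(\bar\sigma_s\odot\delta_s^\sigma)G_s^{-\top}ds\lesssim h .$$

Indeed, $\delta^\sigma\lesssim\sqrt h$, so replacing $G_s$ by $G_{\underline s}$ causes an error $\lesssim h$. Lemma 2.2(c) applies to the resulting integral.

All these bounds are uniform in $\kappa$. Stop when

$$|G_t|+|G_t^{-1}|+h^{-1}|H_t|+h^{-1/2}\big(|W_t-W_{\underline t}|+|Y_t^\kappa-Y_t|\big)$$

first exceeds a large power of $\lambda$. Call this time $\tau$, with $\tau=\infty$ if this does not happen on $[0,T]$. Then $\{\tau<\infty\}$ is negligible. There is a power $\Lambda_0\ge\lambda$ of $\lambda$, independent of $\kappa$ and fixed from now on, such that for $t<\tau$

$$|G|,\ |G^{-1}|,\ |\sigma^\kappa|\le\Lambda_0,\qquad|H|\le\Lambda_0h,\qquad|\delta^\sigma|,\ |Y^\kappa-Y|,\ |\sigma^\kappa-\bar\sigma|\le\Lambda_0\sqrt h .$$

Choose a scale $\alpha\ge\Lambda_0^7\sqrt h$ and a sign $\pm$, and set

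$$\theta=\pm\Lambda_0^{-3}\alpha^2,\qquad\kappa=\pm\Lambda_0^{12}\alpha^2 .$$

For small $h$ we have $|\kappa|\le\sqrt h$, as required. For $t\le\tau\wedge T$, define

$$Q_t=\alpha^2I+H_t+\theta\int_0^tG_s^{-1}G_s^{-\top}ds .$$

Then $\frac12\alpha^2I\preceq Q_t\preceq2\alpha^2I$. Put $S_t=G_tQ_t^{1/2}$ and $\gamma_t=\mathcal N(Y_t^\kappa,S_tS_t^\top)$, so that

$$\tfrac12\Lambda_0^{-2}\alpha^2I\preceq S_tS_t^\top\preceq2\Lambda_0^2\alpha^2I. \tag{4.9}$$

The process $S$ satisfies the equation of $G$ with the additional drift $\Theta=G\,\frac d{dt}Q^{1/2}$, and

$$\Theta\odot S=\bar\sigma\odot\delta^\sigma+\theta I. \tag{4.10}$$

*Step 3: Itô's formula.* For $z\in\mathbb R^n$, let $P_t=Y_t^\kappa+S_tz$. Omitting the arguments $t$ and $u_t$, set

$$\varrho^\varphi=\varphi(P)-\varphi(Y^\kappa)-\varphi_y(Y^\kappa)Sz,\qquad w=\kappa\sigma^\kappa-\delta^\sigma-\varrho^\sigma .$$

Then $|\varrho^\varphi|\le L|Sz|^2$ and

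$$dP=\big[f(P)-\varrho^f+\Theta z\big]dt+\big[\sigma(P)+w\big]dW .$$

Let $\langle\cdot\rangle$ denote the standard Gaussian average in $z$, and put $F_t=\langle v(t,P_t)\rangle$. Gaussian integration by parts gives $\langle Dv(P)\cdot\Theta z\rangle=\frac12\langle D^2v(P)\rangle:(\Theta\odot S)$. By (4.10), the drift of $F$ is therefore

$$\int(\partial_tv+\mathcal L^{u_t}v)\,d\gamma_t-\langle Dv(P)\cdot\varrho^f\rangle+\tfrac12\langle D^2v(P):\Sigma\rangle, \tag{4.11}$$

where

$$\Sigma=\theta I+2\kappa\,\sigma^\kappa(\sigma^\kappa)^\top-\sigma^\kappa\odot\varrho^\sigma+\Sigma',$$

$$\Sigma'=(\bar\sigma-\sigma^\kappa)\odot\delta^\sigma+(\sigma(P)-\sigma^\kappa)\odot w+ww^\top .$$

The second term of (4.11) is at most $\Lambda h$ in absolute value.

Suppose that $|z|\le\lambda$. Then $|Sz|\le2\Lambda_0^2\alpha$ and $|w|\le3\Lambda_0\sqrt h$. Our choice of parameters gives

$$|\Sigma'|\le C\Lambda_0^3\alpha\sqrt h\le\frac{|\theta|}2,\qquad\frac{|\varrho^\sigma|^2}{2|\kappa|}\le C\Lambda_0^{-4}\alpha^2\le\frac{|\theta|}2 .$$

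By Young's inequality, $\pm\sigma^\kappa\odot\varrho^\sigma\preceq2|\kappa|\sigma^\kappa(\sigma^\kappa)^\top+\frac{|\varrho^\sigma|^2}{2|\kappa|}I$. It follows that $0\preceq\pm\Sigma\preceq\Lambda hI$. Since $D^2v\preceq\Lambda I$, we obtain $\pm D^2v(P):\Sigma\le\Lambda h$.

For $|z|>\lambda$ we have $|\Sigma|\le\Lambda|z|^4$. This region contributes to $\langle|D^2v(P):\Sigma|\rangle$ at most

$$\Lambda e^{-\lambda^2/2}|\det S|^{-1}\int|D^2v(t,y)|\,dy\le h .$$

As $Dv$ is bounded, the stopped stochastic integral has mean zero. We conclude that

$$\pm\,\mathbb E\Big[F_{\tau\wedge T}-F_0-\int_0^{\tau\wedge T}\!\!\int(\partial_tv+\mathcal L^{u_t}v)\,d\gamma_t\,dt\Big]\le\Lambda h .$$

On $\{\tau<\infty\}$, the bracket is bounded by $\Lambda h^{-n}$, as in Lemma 4.3(a). On $\{\tau=\infty\}$, by (4.5), it differs by at most $\Lambda h$ from

$$\int_0^T\ell(t,Y_t^\kappa,u_t)\,dt+g(Y_T^\kappa)-F_0-E(u,\gamma).$$

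By (4.3), $|\mathbb EF_0-V(0,x)|\le\mathcal R(0,x)$. Set $\mathcal J^c=\mathbb E[\int_0^T\ell(t,Y_t,u_t)dt+g(Y_T)]$. Using (4.8), we arrive at

$$\pm\Big(\mathcal J^c-V(0,x)-\mathbb E\big[\mathbf 1_{\{\tau=\infty\}}E(u,\gamma)\big]\Big)\le\mathcal R(0,x). \tag{4.12}$$

*Step 4: conclusion.* Given $r$, take the sign $-$ and $\alpha=\Lambda_0^7r$. By (4.9) and Lemma 4.3, $\mathcal E_r(Y,u)\le\Lambda\mathbb E[\mathbf 1_{\{\tau=\infty\}}E(u,\gamma)]+h$. Next take the sign $+$ and $\alpha=\Lambda_0^7\sqrt h$. For every scale $r_0\ge4\Lambda_0\alpha$, we have $\mathbb E[\mathbf 1_{\{\tau=\infty\}}E(u,\gamma)]\le\Lambda\mathcal E_{r_0}(Y,u)$. So (4.12) gives (4.6) and (4.7) with $\mathcal J^c$ in place of $\mathcal J$. This settles the case of exact pairs.

For an Euler pair, let $\gamma_t'$ be the law of $Y_t$ given the past at time $\underline t$. It is Gaussian, with mean within $\Lambda h$ of $Y_{\underline t}$ and covariance at most $s^2I$ for some scale $s$. Hence

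$$\Big|\mathcal J(Y,u)-\mathcal J^c-\mathbb E\int_0^T\mathcal D(\ell(t,\cdot,u_t);\gamma_t')\,dt\Big|\le\Lambda\eta .$$

The last expectation is nonnegative. Increase the covariance to $s^2I$ and apply Lemma 4.3(b) outside a negligible event. This bounds the expectation by $\Lambda\mathcal E_{r_0}(Y,u)+h$ if the scale $r_0$ is large enough. Both inequalities follow. $\square$

## 5. Convergence

We return to the original data, and define $\beta$ by (4.1) with the original value function. Given $(t,x)$, let $t_k$ be the first grid point with $t_k\ge t$. Let $\bar u^h$ be a discrete control with

$$J^h_k(x,\bar u^h)\le V^h(t_k,x)+\varepsilon,\qquad\varepsilon\ge0 .$$

Let $\tilde u^h\in\mathcal U^t$ equal a deterministic element of $U$ on $[t,t_k)$, and equal $\bar u^h$ afterwards. The discrete feedback control of ([4], Rem. 3.7) is an admissible choice with $\varepsilon=0$. We estimate the sum of two nonnegative errors,

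$$\operatorname{Err}_h(t,x)=|V^h(t,x)-V(t,x)|+\big[J^{t,x}(\tilde u^h)-V(t,x)\big].$$

**Theorem 5.1.** *Assume (H1)–(H2), and let $\lambda=e^{\sqrt{\log(1/h)}}$. There are constants $c,C,h_0>0$, depending only on the data, such that the following holds for $h\le h_0$, $t\in[0,T]$ and $|x|\le\lambda$.*

*(i) We have $\operatorname{Err}_h(t,x)\le\varepsilon+\lambda^c\sqrt h+C(1+|x|)\overline\omega(h)$.*

*(ii) If (H3)–(H4) also hold, then*

$$\operatorname{Err}_h(t,x)\le\lambda^c\big[\varepsilon+h+\overline\omega(h)+\beta(t,x,\lambda^c\sqrt h)\big]. \tag{5.1}$$

*Proof.* By Lemma 2.3, truncation changes the costs, the values and $\beta$ by at most $h$, and replaces $\varepsilon$ by $\varepsilon+2h$. We may therefore use Sections 3 and 4. A problem starting at a grid point is a problem of the same type with a shorter horizon, so at grid points it suffices to treat $t=0$.

(i) Proposition 3.2(c), applied to nearly optimal controls, bounds $V^h(0,x)-V(0,x)$ from above. Inequality (2.3) gives the lower bound, and then the bound on $J^{0,x}(\tilde u^h)$. Inequality (2.4) extends these bounds to all times.

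(ii) If $\overline\omega(h)>\sqrt h$, then (5.1) follows from (i). Assume that $\overline\omega(h)\le\sqrt h$. Let first $t=0$, and write $\mathcal R=\mathcal R(0,x)$.

*Lower bound for $V^h$.* By (4.6), every Euler pair starting at $x$ has cost at least $V(0,x)-\mathcal R$. Thus $V^h(0,x)\ge V(0,x)-\mathcal R$.

*Upper bound for $V^h$.* Choose $u\in\mathcal U^0$ with $J^{0,x}(u)\le V(0,x)+h$, and let $X$ be its state. For $s\in[0,2h]$, let $(X^s,u^s)$ be the exact pair with control $u^s_t=u_{s+t}$, Brownian motion $W_{s+\cdot}-W_s$ and initial state $X_s$.

The equations of $X^s$ and $X_{s+\cdot}$ differ only in the time argument of the coefficients. By Lemma 2.2, uniformly in $s$,

$$X^s-X_{s+\cdot}\lesssim\overline\omega(h),\qquad X^s-X\lesssim\sqrt h .$$

Applying (4.2) conditionally at time $T$ gives $\mathbb Eg(X_{T+s})\le\mathbb Eg(X_T)+\Lambda h$. Since $|\ell|\le\Lambda$, it follows that $\mathcal J(X^s,u^s)\le V(0,x)+\Lambda\eta$. Moreover, $X_s-x$ is a small step. Lemma 4.3(c) and (4.6) then give, for every scale $r$,

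$$\sup_{0\le s\le2h}\mathcal E_r(X,u^s)\le\mathcal R. \tag{5.2}$$

Let $(Y,\bar u)$ be the Euler pair of Proposition 3.2. For $t\in[t_k,t_{k+1})$ we have $I_k\subset[t,t+2h]$. All the integrands in $E$ are nonnegative, so Proposition 3.2(a) and (5.2) imply

$$\mathcal E_r(X,\bar u)\le\frac2h\int_0^{2h}\mathcal E_r(X,u^s)\,ds\le\mathcal R .$$

Since $Y-X\lesssim\sqrt h$, Lemma 4.3(c) gives $\mathcal E_{r_0}(Y,\bar u)\le\mathcal R$. By (4.7),

$$V^h(0,x)\le\mathcal J(Y,\bar u)\le V(0,x)+\mathcal R .$$

*The control.* Now let $Y$ and $X$ be the Euler state and the exact state of $\tilde u^h$, both driven by $W$. Lemma 2.2 gives $X-Y\lesssim\sqrt h$. By the bound just proved, $\mathcal J(Y,\tilde u^h)\le V(0,x)+\varepsilon+\mathcal R$. Apply (4.7) to $X$, then Lemma 4.3(c), then (4.6) to $Y$. For a suitable scale $r$, this gives

$$J^{0,x}(\tilde u^h)-V(0,x)\le\Lambda\mathcal E_{r_0}(X,\tilde u^h)+\mathcal R\le\Lambda\mathcal E_r(Y,\tilde u^h)+\mathcal R\le\Lambda\varepsilon+\mathcal R .$$

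*Other initial times.* By Lemma 4.2, the estimates at the two grid points adjacent to $t$ give $|V^h(t,x)-V(t,x)|\le\mathcal R(t,x)$. After $t_k$, the control and the noise are independent of the state at $t_k$. So Lemma 4.1 and (4.2) give $J^{t,x}(\tilde u^h)\le J^{t_k,x}(\tilde u^h)+\Lambda h$. One more use of Lemma 4.2 proves (5.1). $\square$

Part (i) contains the convergence statements of ([4], Thm. 5.2). Part (ii) gives the following rates.

**Corollary 5.2.** *Assume (H1)–(H4) with $\overline\omega(r)\le Lr$, and let $\varepsilon\le h$. There is a constant $c$, depending only on the data, with the following properties as $h\to0$.*

*(a) For every $t\in[0,T]$ and almost every $x\in\mathbb R^n$,*
$$\operatorname{Err}_h(t,x)=O\big(h\,e^{c\sqrt{\log(1/h)}}\big).$$

*(b) For every ball $B$ and every $q\in[1,\infty]$,*
$$\sup_t\|V^h(t,\cdot)-V(t,\cdot)\|_{L^q(B)}=O\big(\lambda^ch^{\frac12+\frac1{2q}}\big).$$

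*(c) Suppose also that $U$ is convex, that $f,\sigma$ are affine in $(y,u)$, and that $g$ and $\ell-c_0|u|^2$ are convex in $(y,u)$ for some $c_0\ge0$. Then the bound in (a) holds uniformly on compact sets. If $c_0>0$, the optimal control $u^*$ satisfies $\|\tilde u^h-u^*\|_{L^2([t,T]\times\Omega)}=O(\lambda^c\sqrt h)$.*

*Proof.* On each ball, $V(t,\cdot)$ is Lipschitz and semiconcave uniformly in $t$, by ([4], Thm. 4.2) or by (A.1) below. By Alexandrov's theorem ([7], Sect. 6.4), it has a second order expansion at almost every $x$. At such points $\beta(t,x,r)=O(r^2)$, which proves (a).

For (b), choose $C$ so that $F=V(t,\cdot)-C|\cdot|^2$ is concave on a larger ball. Let $A$ be an affine function touching $F$ from above at $x$, and let $F_r(x)$ be the mean of $F$ on $B(x,2r)$. The function $A-F$ is convex and nonnegative. Its value at $y\in B(x,r)$ is at most its mean on $B(y,r)$, and hence at most $2^n(F-F_r)(x)$. Therefore

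$$\beta(t,x,r)\le2^n(F-F_r)(x)+Cr^2 .$$

Take a smooth cutoff $\chi\ge\mathbf 1_B$ supported in the larger ball. Then $\int\chi(F-F_r)=\int F(\chi-\chi_r)=O(r^2)$. So $\beta(t,\cdot,r)$ is $O(r^2)$ in $L^1(B)$ and $O(r)$ in $L^\infty(B)$, and (b) follows by interpolation.

In case (c), $J^{t,x}(u)$ is jointly convex in $(x,u)$, so $V(t,\cdot)$ is convex as well as semiconcave. Hence $\beta=O(r^2)$ locally uniformly. If $c_0>0$, strong convexity gives a unique optimal control and $c_0\|\tilde u^h-u^*\|^2\le J^{t,x}(\tilde u^h)-V(t,x)$. $\square$

### 5.1. Sharpness of the rate

For the value function, Corollary 5.2(a) can be improved only in the constant $c$.

**Theorem 5.3.** *There are two problems, whose data are smooth and bounded with all their derivatives on $[0,T]\times\mathbb R^3\times U$, and a constant $c_1>0$, such that for all small $h$:*

*(a) in the first problem, at every $x$ in a fixed nonempty open set,*
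$$V(0,x)=0,\qquad V^h(0,x)\le-c_1h\,e^{\frac12\sqrt{\log(1/h)}};$$

*(b) in the second problem, $V(0,x)-V^h(0,x)\ge c_1\sqrt h$ at every point of a fixed surface.*

*Proof.* Take $m=1$, $T=5$ and $U=\{(u_0,u_1,u_2):|u_0|\le1,\ u_1^2+u_2^2\le1\}$. For $i=1,\dots,5$, let $\chi_i\ge0$ be a smooth function of time supported in $(i-1,i)$. Normalize these functions by $\int\chi_1=\int\chi_2=\int\chi_5=1$ and $\int\chi_3^2=\int\chi_4^2=1$. Let $\psi>0$ be smooth, with $\psi(b)=e^{b-b^2/2}$ for $b\le-1$ and $\psi(b)=1$ for $b\ge0$. Writing $z=y_2-\sin y_1$, consider

$$\begin{aligned}dy_1&=\chi_4\,dW,\qquad\qquad dy_3=\chi_3\,dW,\\ dy_2&=\big(\chi_1u_0+\tfrac12\chi_3^2\sin z\cos z-\tfrac12\chi_4^2\sin y_1\big)dt+\big(\chi_3\sin z+\chi_4\cos y_1\big)dW,\end{aligned}$$

with the costs

$$g=0,\qquad\ell=\Gamma\chi_2(1-\cos z)+\chi_5\big(u_1\sin z+(1+u_2)\psi(y_3)\big).$$

The constant $\Gamma$ is fixed below. The minimum over $U$ of the last bracket is $-\Phi(\sin z,\psi(y_3))$, where $\Phi(a,b)=\sqrt{a^2+b^2}-b$. The function $\Phi$ increases with $|a|$, and

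$$\Phi(a,b)\le\min\Big\{|a|,\frac{a^2}{2b}\Big\},\qquad\Phi(a,b)\ge\frac{a^2}{3b}\quad\text{if }|a|\le b. \tag{5.3}$$

We take $x$ in the open set $\{|x_2-\sin x_1|<\frac12,\ |x_3|<\frac12\}$.

*The continuous problem.* Let $B=\int\chi_3dW$, a standard Gaussian variable. For $b\le-1$, the density of $x_3+B$ divided by $\psi(b)$ equals

$$(2\pi)^{-1/2}e^{-x_3^2/2}e^{-(1-x_3)b}. \tag{5.4}$$

Hence $\Gamma:=1+2\sup_{|x_3|\le1/2}\mathbb E[e^{2B}/\psi(x_3+B)]$ is finite.

By Itô's formula, $z$ is constant on $[1,2]$ and on $[3,5]$. On $[2,3]$ it solves the Stratonovich equation $dz=\chi_3\sin z\circ dW$. If $\cos z(1)\ge0$, then $\tan\frac{z(3)}2=e^B\tan\frac{z(1)}2$, so that

$$\sin^2z(3)\le4e^{2B}(1-\cos z(1)).$$

If $\cos z(1)<0$, we use $\Phi\le1\le1-\cos z(1)$ instead. Since $B$ is independent of $z(1)$, (5.3) and the choice of $\Gamma$ show that every control has nonnegative cost. The constant control $(\sin x_1-x_2,0,-1)$ gives $z(1)=0$ and has cost zero. Thus $V(0,x)=0$.

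*The discrete problem.* At each grid point at most one $\chi_i$ is nonzero. Take $u_0=(\sin x_1-x_2)/(h\sum_k\chi_1(t_k))$, which is admissible for small $h$. Then $z=0$ at the end of the first phase and throughout the next two. The third phase leaves $y_3=x_3+B_h$, where $B_h$ is centered Gaussian with variance $1+O(h)$.

In the fourth phase, put $D_k=\chi_4(t_k)\Delta W_{k+1}$ and $h_k=h\chi_4(t_k)^2$. Taylor's formula gives

$$z_{k+1}-z_k=\tfrac12\sin y_{1,k}\,(D_k^2-h_k)+\tfrac16\cos y_{1,k}\,D_k^3+O(D_k^4).$$

The final value $\zeta$ of $z$ is independent of $B_h$. Let $M$ be the sum of the first terms on the right. The cubic terms are martingale differences, so $\|\zeta-M\|_2=O(h)$. Since $\mathbb E\sin^2y_{1,k}\ge\frac12(1-e^{-2\sum_{j<k}h_j})$, we have

$$\mathbb EM^2=\tfrac12\sum_kh_k^2\,\mathbb E\sin^2y_{1,k}\ge h/C .$$

Burkholder's inequality gives $\mathbb EM^4\le Ch^2$. By the Paley–Zygmund and Chebyshev inequalities, there is $c_2\in(0,1)$ such that

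$$\mathbb P\big(|\sin\zeta|\ge c_2\sqrt h\big)\ge c_2. \tag{5.5}$$

In the last phase the state is constant, and we use the minimizing $(u_1,u_2)$. Let $b_h=\sqrt{1+\log(1/h)}-1$, so that $\psi\ge\sqrt h$ on $[-b_h,-1]$. As $hb_h^2\to0$, the density of $x_3+B_h$ on this interval is at least half that of $x_3+B$. By (5.3)–(5.5),

$$-V^h(0,x)\ge\tfrac12\,\mathbb E\,\Phi\big(\sin\zeta,\psi(x_3+B_h)\big)\ge\frac hC\int_{-b_h}^{-1}e^{-b/2}\,db\ge c_1h\lambda^{1/2}.$$

This proves (a).

For (b), replace $\chi_1,\chi_2,\chi_3$ and $\psi$ by zero. Then $V(0,x)=-|\sin(x_2-\sin x_1)|$. On the surface $x_2=\sin x_1$ this is zero, while (5.5) gives $V^h(0,x)\le-c_1\sqrt h$. $\square$

**Remark 5.4.** In example (a), $V(0,\cdot)$ is constant near $x$. Regularity of the value function around the initial state therefore cannot remove the factor $\lambda^c$ from (5.1). We do not determine the best constant $c$. The lower bounds concern $V^h-V$ only, and not the suboptimality of $\tilde u^h$.

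## Appendix

*Proof of Lemma 2.2.* (a) By Itô's formula and Young's inequality, the drift of $|\xi_t|^q$ is at most $Cq^2(|\xi_t|^q+|\xi_{\underline t}|^q+\rho_t^q)$. After localization, Grönwall's lemma gives the stated bound for $\sup_t\|\xi_t\|_q$. This bounds $a_t$ and $b_t$ in $L^q$. The Burkholder–Davis–Gundy (BDG) inequality, whose constant in $L^q$ is at most $Cq$, then gives (a).

(b) Apply the BDG inequality on each grid interval and take the maximum over the intervals.

(c) Integration by parts on each grid interval gives

$$\int_0^tH_{\underline s}(W_s-W_{\underline s})\,ds=\int_0^t(\underline s+h-s)H_{\underline s}\,dW_s-(\underline t+h-t)\int_{\underline t}^tH_{\underline s}\,dW_s .$$

Both terms are $\lesssim h$ by the BDG inequality. $\square$

*Proof of Lemma 2.3.* By Lemma 2.2(a), all exact and Euler states starting from $|x|\le2\lambda$ are $\lesssim1$. Hence there is $\rho=\Lambda$ such that each of them stays in $B(0,\rho)$ outside a negligible event. Multiply the data by $\chi(y/\rho)$, where $0\le\chi\le1$ is smooth, equals $1$ on $B(0,2)$ and vanishes outside $B(0,3)$.

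The $j$th derivative of this cutoff is $O(\rho^{-j})$. So Leibniz's rule and the growth conditions give (H1)–(H4) with uniform constants, where (H3) is checked in the sense of distributions. The original and modified random costs coincide outside a negligible event, and both are $\lesssim1$. Their expectations thus differ by at most $h$. $\square$

*Proof of Lemma 4.1.* Fix a control, and let $X^\pm$ and $X$ start from $x\pm z$ and $x$. Lemma 2.2(a) gives $\|\sup|X^+-X^-|\|_4\le C|z|$, and hence the Lipschitz bound. By (H4), the coefficients of $\xi=X^++X^--2X$ are bounded by $C|\xi|+C|X^+-X^-|^2$. So $\|\sup|\xi|\|_2\le C|z|^2$. Apply (H3) at the midpoint of $X^\pm$, and then the Lipschitz bound on the costs. This gives

$$J^{t,x+z}(u)+J^{t,x-z}(u)-2J^{t,x}(u)\le\Lambda|z|^2. \tag{A.1}$$

For the original data, the same argument gives (A.1) with $C(1+|x|+|z|)$ in place of $\Lambda$. These bounds pass to the infimum over $u$.

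To construct $v$ we follow [12]. Extend the data constantly in time outside $[0,T]$. For $0<\delta<1$, let $V_\delta$ be the value function on $[-\delta,T]\times\mathbb R^n$ of the problem with actions $(u,e_0,e)\in U\times[0,\delta]\times\overline B(0,\delta)$, data $\varphi(t+e_0,y+e,u)$ for $\varphi=f,\sigma,\ell$, and terminal cost $g$. The function $V_\delta$ is bounded, Lipschitz and semiconcave in $y$ with constant $\Lambda$, and it vanishes for $|y|\ge\Lambda$. With $h$ fixed, Lemma 2.2(a) shows that

$$w(t,y):=V_\delta(t-e_0,y-e)\longrightarrow V(t,y)\quad\text{as }\delta\to0,$$

uniformly in $(t,y,e_0,e)$. The DPP for $V_\delta$, with the constant action $(u,e_0,e)$, gives

$$w(t,y)\le\mathbb E\Big[\int_t^s\ell(r,X_r,u)\,dr+w(s,X_s)\Big],\qquad t\le s\le T,$$

where $X$ solves (2.1) from $(t,y)$ with the constant control $u$.

Let $v$ be the average of $w$ over $(e_0,e)$, with a smooth density compactly supported in $(0,\delta)\times B(0,\delta)$. Take $\delta$ so small that $|v-V|\le h$. Then $v$ is smooth, and it inherits the bounds on $V_\delta$ and the last inequality. Letting $s\downarrow t$ gives $\mu\ge0$. Finally, $D^2v\preceq\Lambda I$ implies $|D^2v|\le C\Lambda-\operatorname{tr}D^2v$. Integrating over a ball containing the support of $v$, where $\int\operatorname{tr}D^2v\,dy=0$, gives $\int|D^2v|\,dy\le\Lambda$. $\square$
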